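# Synthesis of Safe PCTL Specifications under Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for a safety-critical system often has to bound its risk at every point of an execution while seeing only part of the state. Nested formulas of Probabilistic Computation Tree Logic (PCTL) express such requirements. Ohlmann, Hamel-De le Court and Belardinelli showed that value iteration finds a correct policy under a Slater-type assumption, provided that the state is fully observable and the formula lies in the fragment CPCTL. We remove both restrictions. We give a value iteration algorithm for all of safe PCTL on arbitrary finite partially observable Markov decision processes. It returns a correct finite-memory policy under a weaker assumption, which allows thresholds equal to 1, and it also halts on every infeasible instance. We further prove that the problem with a given margin is TOWER-complete. Hardness holds for one fixed CPCTL formula and a controller that observes nothing.

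## 1 Introduction

The synthesis problem for PCTL [2] asks for a single policy under which a Markov decision process (MDP) satisfies a formula with nested probability bounds. It is undecidable for history-dependent policies [4], so positive results restrict the logic or the instances. Ohlmann, Hamel-De le Court and Belardinelli [1] introduced Continuing PCTL (CPCTL), a fragment of safe PCTL [3] with no disjunction, no next operator and a restricted weak until. Their main result [1, Theorems 3 and 4] is that the algorithm CPCTL-VI halts with a correct policy whenever the formula remains feasible after all its thresholds are strictly increased.

This paper extends that result to the whole safety fragment and to partially observable MDPs (POMDPs). Partial observation is a real obstacle: in a POMDP, even the optimal probability of reaching a target cannot be approximated [9].

CPCTL-VI works upwards from policies that keep a propositional formula true forever. That starting point is specific to CPCTL. We instead work downwards from finite-horizon plans, and join finitely many of them into a controller. Each junction introduces an error, and an execution passes through infinitely many junctions. The main step is to place the junctions so that each obligation, with probability at least one half, is settled or has risk *exactly zero* at the next one. The errors then form a geometric series.

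**Contributions.**

1. **Synthesis for safe PCTL in POMDPs.** We give an algorithm that returns a correct finite-memory policy under a weak Slater assumption, which requires no slack on thresholds equal to 1. The margin need not be known. The algorithm also rejects every infeasible instance (Theorem 4). The synthesis result of [1] is the special case of full observation, CPCTL, and slack on every threshold.
2. **A stopping criterion.** For a given tolerance, our procedure Safe-VI halts on all inputs within an explicit bound. It refutes the formula or satisfies it up to the tolerance (Theorems 2 and 3).
3. **A matching lower bound.** The associated gap problem is TOWER-complete, and the memory that policies need has no elementary bound (Theorem 5 and Corollary 1).

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 states the problems, and Sec. 5 reduces satisfaction to local constraints. Sec. 6 presents the algorithm, Sec. 7 gives the lower bound, and Sec. 8 concludes. The proofs are in the appendices.

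## 2 Related Work

**Full observation.** Exact synthesis is decidable for multi-objective reachability and avoidance [7] and for co-safe PCTL [6]. Bordais et al. [5] study window formulas that must hold globally. For flat non-strict formulas, they semi-decide infeasibility by a fixpoint computation. Gan and Mandal [8] bound an expected discounted cost after every history, and obtain a polynomial-time bicriteria approximation by iterating value sets on a grid. Our iteration also approximates from outside and uses a grid. In [8], discounting controls the accumulated error, whereas our specifications are undiscounted.

**Partial observation.** Reachability values cannot be approximated, even when the controller observes nothing [9, 17]. It is also undecidable whether a safety value strictly exceeds a threshold [10]. Bertrand et al. [11] showed that safety values can nevertheless be approximated. This is the closest result for POMDPs that we know of, and it corresponds to the single formula $\mathbb P_{\ge p}(\mathbf G\,a)$. Chakraborty et al. [13] learn finite-state controllers for such threshold specifications, and Ho et al. [14] study history-dependent constraints on discounted costs. Chatterjee, Saona and Ziliotto [12] prove that finite memory is near-optimal for long-run averages. They restart a policy in blocks indexed by finitely many types, an idea that our construction shares.

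**Techniques.** Sec. 5 adapts the valuations, counters and coherence theorem of [1], keeping one counter per hidden state as in the $\alpha$-vectors of [15]. Our lower bound uses the gap amplification of Freivalds [16] and Condon and Lipton [17], in a form close to that of Gimbert and Oualhadj [18]. We combine it with nested clocks in the spirit of Stockmeyer [19].

**Summary.** Table 1 compares these results. To our knowledge, no decidability result was available for nested, undiscounted, quantitative safety specifications in POMDPs.

| Model | Specifications | Result |
|---|---|---|
| MDP | CPCTL | Synthesis with slack on all thresholds [1] |
| MDP | Discounted cost bound after every history | Bicriteria approximation [8] |
| POMDP | One flat safety constraint | Value approximable [11] |
| POMDP | One flat reachability constraint | Value not approximable [9] |
| POMDP | CPCTL or full safe PCTL | Synthesis under weak Slater; gap problem TOWER-complete [this paper] |

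*Table 1: Synthesis with a margin, for history-dependent randomized policies.*

## 3 Preliminaries

### 3.1 Stochastic Models

**POMDPs.** A POMDP is a tuple $\mathcal M=\langle S,A,P,s_0,AP,L,O,\mathrm{obs}\rangle$. The sets $S$, $A$, $AP$ and $O$ of states, actions, atomic propositions and observations are finite. The transition probabilities $P(s'\mid s,a)$ are rational, and $p_{\min}$ is the least positive one. The initial state is $s_0$, the labeling is $L:S\to2^{AP}$, and the observation function is $\mathrm{obs}:S\to O$. The POMDP is *blind* if $|O|=1$. For a distribution $\delta\in\mathcal D(A)$, put $P_\delta(s,s')=\sum_a\delta(a)P(s'\mid s,a)$.

**Policies.** A policy is a map $\pi:O^*\to\mathcal D(A)$. It has *finite memory* if it is computed by a finite Moore machine. We view $O^*$ as a tree whose root is the empty word $\langle\rangle$.

**Induced chain.** The Markov chain $\mathcal M_\pi$ has states $(h,s)\in O^*\times S$, labeled by $L(s)$, and starts in $(\langle\rangle,s_0)$. It moves from $(h,s)$ to $(h\,\mathrm{obs}(s'),s')$ with probability $P_{\pi(h)}(s,s')$.

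When $\mathrm{obs}$ is the identity, these are the MDPs and policies of [1], with each unavailable action treated as a copy of an available one. Random observations, and policies that see their own actions, are modeled by storing the last observation or action in the state.

### 3.2 Probabilistic and Temporal Specifications

Safe PCTL [3] has the grammar

$$\Phi::=\top\mid\bot\mid a\mid\neg a\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathbb P_{\ge p}(\varphi),\qquad \varphi::=\mathbf X\,\Phi\mid\Phi\,\mathbf W\,\Phi,$$

with $a\in AP$ and rational $p\in[0,1]$. We use the standard semantics on Markov chains [2]. In particular, a path satisfies $\Psi\,\mathbf W\,\Psi'$ if $\Psi$ holds at all positions before the first one satisfying $\Psi'$, or at all positions if there is none. We write $\mathbf G\Psi$ for $\Psi\,\mathbf W\,\bot$. CPCTL has no disjunction, and its path formulas have the form $\Psi\,\mathbf W\,(\Psi\wedge\Psi')$.

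A formula $\Phi$ is *feasible* if $\mathcal M_\pi\models\Phi$ for some $\pi$. Inner formulas are thus evaluated at the true state of the system, which the policy may not know. Negation applies only to atoms, so lowering thresholds preserves satisfaction.

## 4 Safe PCTL with a Margin

### 4.1 Definition and Problem Statement

Fix $\mathcal M$ and $\Phi$. Let $\Phi_j=\mathbb P_{\ge p_j}(\varphi_j)$, for $1\le j\le k$, be the probabilistic subformulas of $\Phi$, and let $r_j=1-p_j$. An operator with threshold $0$ can be replaced by $\top$, and propositional formulas are trivial. We therefore assume $p_j>0$ and $k\ge1$.

For $\gamma\ge0$, the formula $\Phi^{-\gamma}$ replaces each $p_j<1$ by $\max(p_j-\gamma,0)$. For $\gamma$ smaller than every positive $r_j$, the formula $\Phi^{+\gamma}$ replaces each $p_j<1$ by $p_j+\gamma$. Thresholds equal to 1 are never changed.

**Definition 1 (Weak Slater assumption).** The pair $\mathcal M,\Phi$ satisfies *wSA* if $\Phi^{+\gamma}$ is feasible for some $\gamma>0$.

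The generalized Slater assumption of [1] requires feasibility after a strict increase of *every* threshold. It implies wSA, and it excludes almost-sure constraints.

**The problems.**

- *Synthesis:* find $\pi$ with $\mathcal M_\pi\models\Phi$.
- *Gap problem:* given also a rational $\varepsilon>0$, answer yes if $\Phi$ is feasible, and no if $\Phi^{-\varepsilon}$ is infeasible. Otherwise, either answer is allowed.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(d+1)=2^{\mathrm{tow}(d)}$. The class TOWER consists of the problems solvable in time $\mathrm{tow}(f(z))$, where $z$ is the input size and $f$ is elementary. Hardness is with respect to elementary many-one reductions [20].

### 4.2 Expressivity

Hidden state lets us add a reward requirement without extending the logic. Take rational rewards $R:S\to[0,1]$ and a rational discount factor $\lambda<1$. Add an unobserved flag, initially unset. When the system leaves $s$ with the flag unset, the flag becomes *paid* with probability $(1-\lambda)R(s)$ and *unpaid* with probability $(1-\lambda)(1-R(s))$. Once set, it never changes.

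The probability of $\mathbf G\neg\mathit{unpaid}$ is then $(1-\lambda)\sum_t\lambda^t\,\mathbb E[R(s_t)]$, and the flag does not affect $\Phi$. Hence $\Phi\wedge\mathbb P_{\ge v}(\mathbf G\neg\mathit{unpaid})$ asks for a safe policy with normalized discounted reward at least $v$.

## 5 From Satisfaction to Local Constraints

A *valuation* is a set $\mu\subseteq S\times\{1,\dots,k\}$. The pair $(s,j)$ claims that $\Phi_j$ holds if the hidden state is $s$. For a state subformula $\Psi$, write $\mu,s\vdash\Psi$ if $\Psi$ evaluates to true when its literals are read from $L(s)$ and each outermost $\Phi_j$ is read as "$(s,j)\in\mu$".

There is a *task* $j$ for each path formula $\varphi_j$, and an extra task $j^\bullet$ when $\varphi_j$ is a next formula. A *position* is a pair $(s,c)$ of a state and a task. Let $Q$ be the set of positions, and let $n=|Q|\le2k|S|$. Under $\mu$, each position is *won*, *lost* or *open*, and an open position has a successor task $c^+$.

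- If $\varphi_j=\Psi\,\mathbf W\,\Psi'$, then $(s,j)$ is won if $\mu,s\vdash\Psi'$. Otherwise it is open if $\mu,s\vdash\Psi$, and lost if not. Here $j^+=j$.
- If $\varphi_j=\mathbf X\Psi$, then $(s,j)$ is open and $j^+=j^\bullet$. The position $(s,j^\bullet)$ is won if $\mu,s\vdash\Psi$, and lost if not.

**Definition 2 (Plans and risks).** A *plan* $T$ of depth $N\in\mathbb N\cup\{\infty\}$ assigns a distribution $\delta_h\in\mathcal D(A)$ and a valuation $\mu_h$ to each node $h\in O^*$ with $|h|<N$.

A *token* at such a node $h$ and position $(s,c)$ stops if the position is won or lost under $\mu_h$. Otherwise it moves to node $h\,\mathrm{obs}(s')$ and position $(s',c^+)$ with probability $P_{\delta_h}(s,s')$. At depth $N$ it stops without being lost. The *risk* $\rho^T_h(q)$ is the probability that the token started at $(h,q)$ is lost. We write $\rho^T$ for the risk vector at the root.

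For nonnegative vectors $y_o\in\mathbb R^Q$, $o\in O$, define

$$F_{\delta,\mu}\big((y_o)_o\big)(s,c)=\begin{cases}0&\text{if }(s,c)\text{ is won},\\ 1&\text{if }(s,c)\text{ is lost},\\ \sum_{s'}P_\delta(s,s')\,y_{\mathrm{obs}(s')}(s',c^+)&\text{if }(s,c)\text{ is open}.\end{cases}$$

This map is monotone. The risks satisfy

$$\rho^T_h=F_{\delta_h,\mu_h}\big((\rho^T_{ho})_o\big)\ \text{ for }|h|<N,\qquad \rho^T_h=0\ \text{ for }|h|=N.\tag{1}$$

For finite $N'$ with $|h|+N'\le N$, the *window* $T[h,N']$ is the plan of depth $N'$ that labels $u$ by $(\delta_{hu},\mu_{hu})$. Its risks count only the losses that occur inside the window, so they are at most the corresponding risks of $T$. If $N=\infty$, then $\rho^T_h=\sup_{N'}\rho^{T[h,N']}$.

We need to keep track of exact zeros. For $x,\gamma\ge0$, put

$$x\oplus\gamma=\begin{cases}x+\gamma&\text{if }x>0,\\0&\text{if }x=0,\end{cases}$$

and apply this to vectors coordinatewise. The operation is monotone, and $(x\oplus\gamma)\oplus\gamma'=x\oplus(\gamma+\gamma')$.

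**Definition 3 (Validity).** A plan is *$\gamma$-valid* if $\rho^T_h(s,j)\le r_j\oplus\gamma$ for every labeled node $h$ and every $(s,j)\in\mu_h$. It is *initial* if $\mu_{\langle\rangle},s_0\vdash\Phi$.

Windows of a $\gamma$-valid plan are $\gamma$-valid. The next three statements are proved in Appendix A.

**Theorem 1 (Coherence).** *The formula $\Phi^{-\gamma}$ is feasible if and only if there is an initial $\gamma$-valid plan of infinite depth. The policy $h\mapsto\delta_h$ of any such plan satisfies $\Phi^{-\gamma}$.*

**Lemma 1 (Local bounds).** *Let $T$ have infinite depth. If nonnegative vectors $y_h$ satisfy $y_h\ge F_{\delta_h,\mu_h}((y_{ho})_o)$ for all $h$, then $\rho_h^T\le y_h$ for all $h$.*

**Lemma 2 (Closedness).** *If $\Phi^{-\gamma}$ is feasible for every $\gamma>0$, then $\Phi$ is feasible.*

## 6 Value Iteration for Safe PCTL Synthesis

### 6.1 The Algorithm Safe-VI

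Given $\varepsilon>0$, let $m=\lceil5/\varepsilon\rceil$ and $\theta=1/m$. Let $G=\{0,\theta,2\theta,\dots,1\}^Q$. The algorithm works in stages. Stage $i$ has a tolerance $\gamma_i$, a horizon $N_i$, a denominator $D_i$ and a cutoff $\eta_i$, given by $N_0=1$ and

$$\gamma_i=\frac{\theta}{2^{i}},\qquad D_i=\frac{N_i|A|}{\gamma_{i+1}},\qquad \eta_i=\Big(\frac{p_{\min}}{D_i}\Big)^{N_i},\qquad N_{i+1}=N_i\Big(1+\Big\lceil\frac{2n}{\eta_i}\Big\rceil\Big).\tag{2}$$

Note that $D_i$ is an integer and $D_i\ge|A|$. An *$i$-plan* is a $\gamma_i$-valid plan of depth $N_i$ whose action probabilities are multiples of $1/D_i$.

**Definition 4 (Bellman operator).** Let $V$ be a finite set of pairs $(\mu,\nu)$, each consisting of a valuation and a vector. Then $\mathcal B_i[V]$ is the set of pairs $(\mu,\nu)$ such that:

- $\nu=F_{\delta,\mu}((\nu_o)_o)$, where the probabilities of $\delta$ are multiples of $1/D_i$ and each $\nu_o$ is the vector of some pair in $V$;
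- $\nu(s,j)\le r_j\oplus\gamma_i$ for all $(s,j)\in\mu$.

Define

$$V_i=\mathcal B_i^{N_i}\big[\{(\emptyset,0)\}\big],\qquad E_i=\{g\in G:\ \nu\le g\oplus\gamma_i\text{ for some }(\mu,\nu)\in V_i\}.$$

By (1), $V_i$ consists of the pairs $(\mu_{\langle\rangle},\rho^T)$ of all $i$-plans $T$. It is finite, and it can be computed together with a witnessing plan for each pair.

**Algorithm 1: Safe-VI$(\mathcal M,\Phi,\varepsilon)$.** For $i=0,1,2,\dots$:

1. Compute $V_i$, $V_{i+1}$, $E_i$ and $E_{i+1}$.
2. If no $(\mu,\nu)\in V_{i+1}$ has $\mu,s_0\vdash\Phi$, return "infeasible".
3. If $E_{i+1}=E_i$, return the controller obtained by joining $(i+1)$-plans as in Appendix B.2.

The test in step 3 says that long plans achieve every grid profile that short plans achieve, including its zeros. The controller follows a long plan up to a chosen depth. It then looks at the short window that comes next, and switches to a fresh long plan that matches the profile of this window.

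### 6.2 Safe-VI: Soundness and Optimality

The following theorems hold for every finite POMDP and every safe PCTL formula. They are proved in Appendix B.

**Theorem 2 (Soundness).** *If Safe-VI returns "infeasible", then $\Phi$ is infeasible. If it returns a controller, then this is a finite-memory policy with rational probabilities that satisfies $\Phi^{-\varepsilon}$.*

**Theorem 3 (Termination).** *Safe-VI always halts, at a stage $i\le(\lceil5/\varepsilon\rceil+1)^{2k|S|}$. On inputs of size $z$, its running time and the size of its output are at most $\mathrm{tow}(2^{\mathrm{poly}(z)})$. In particular, the gap problem is in TOWER.*

We now solve the synthesis problem without relaxing the formula. Fix a rational $\varepsilon_0>0$ smaller than every positive $r_j$.

**Algorithm 2.** For $\varepsilon=\varepsilon_0,\ \varepsilon_0/2,\ \varepsilon_0/4,\dots$:

1. If Safe-VI$(\mathcal M,\Phi^{+\varepsilon},\varepsilon)$ returns a controller, return it.
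2. If Safe-VI$(\mathcal M,\Phi,\varepsilon)$ returns "infeasible", return "infeasible".

**Theorem 4 (Optimality).** *Every answer of Algorithm 2 is correct. If $\mathcal M,\Phi$ satisfy wSA, it halts with a finite-memory policy $\pi$ such that $\mathcal M_\pi\models\Phi$. If $\Phi$ is infeasible, it halts and reports this.*

The only instances not covered are feasible ones that violate wSA. They lie exactly on the feasibility boundary: for small $\gamma>0$, the formula $\Phi^{+\gamma}$ is infeasible and $\Phi^{-\gamma}$ satisfies wSA.

## 7 A Matching Lower Bound

The tower in Theorem 3 cannot be replaced by an elementary function. The next two statements are proved in Appendix C.

**Theorem 5 (Complexity).** *The gap problem is TOWER-complete. It is TOWER-hard on blind POMDPs in each of the following cases:*

*(a) $\varepsilon=1/8$, and the formula is the fixed CPCTL formula*

$$\Phi_a=\mathbb P_{\ge1}\big[\Psi\,\mathbf W\,(\Psi\wedge\mathit{go})\big],\qquad \Psi=\mathbb P_{\ge3/4}\big[\neg\mathit{err}\,\mathbf W\,(\neg\mathit{err}\wedge\mathit{ok})\big];$$

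*(b) $\varepsilon$ is part of the input, and the formula is $\Phi_b=\mathbb P_{\ge1-\varepsilon}[\mathbf G(\neg\mathit{go}\vee\Psi)]$.*

Case (b) shows that the cost does not come from treating the threshold 1 exactly.

**Corollary 1 (Memory).** *No elementary function of the input size bounds the memory needed on instances that satisfy wSA. This holds even for blind POMDPs and the fixed formula $\Phi_a^{-1/8}$.*

## 8 Conclusions

A margin on the thresholds makes synthesis possible for all of safe PCTL, even under partial observation. Finite memory suffices, almost-sure constraints need no margin, and infeasibility is always detected. The restriction to safety is essential, since the gap problem for a single reachability constraint is undecidable [9].

Safe-VI is a decision procedure and is not practical, and Theorem 5 rules out any elementary algorithm for the general problem. That lower bound uses partial observation. We do not claim that our bounds are optimal for fully observable MDPs.

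## A The Coherence Theorem

**Proof of Theorem 1.** Let $T$ be an initial $\gamma$-valid plan of infinite depth, and let $\pi(h)=\delta_h$. Until it stops, a token follows a path of $\mathcal M_\pi$. We show by induction on state subformulas $\Psi$ that

$$\mu_h,s\vdash\Psi\quad\Longrightarrow\quad(h,s)\models\Psi^{-\gamma}.$$

Constants, literals, conjunctions and disjunctions are immediate. Let $\Psi=\Phi_j$ and $(s,j)\in\mu_h$. Consider a path from $(h,s)$ on which the token with task $j$ is not lost.

- If $\varphi_j=\Psi_1\mathbf W\Psi_2$, the token is open forever, or open until it is won. By induction, $\Psi_1^{-\gamma}$ holds wherever it is open, and $\Psi_2^{-\gamma}$ holds where it is won.
- If $\varphi_j=\mathbf X\Psi_1$, the token is won after one step. By induction, $\Psi_1^{-\gamma}$ holds there.

In both cases the path satisfies $\varphi_j^{-\gamma}$. These paths have probability at least $1-(r_j\oplus\gamma)$, so $(h,s)\models\Phi_j^{-\gamma}$. Since $T$ is initial, $\mathcal M_\pi\models\Phi^{-\gamma}$.

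Conversely, suppose $\mathcal M_\pi\models\Phi^{-\gamma}$. Put $\delta_h=\pi(h)$ and $\mu_h=\{(s,j):(h,s)\models\Phi_j^{-\gamma}\}$. Then $\mu_h,s\vdash\Psi$ holds exactly when $(h,s)\models\Psi^{-\gamma}$, so the plan is initial. A token with task $j$ is lost exactly on the paths that violate $\varphi_j^{-\gamma}$, so the plan is $\gamma$-valid. ∎

**Proof of Lemma 1.** We show by induction on $N$ that $\rho^{T[h,N]}\le y_h$ for all $h$. For $N=0$ this holds because $y_h\ge0$. By (1) and monotonicity,

$$\rho^{T[h,N+1]}=F_{\delta_h,\mu_h}\big((\rho^{T[ho,N]})_o\big)\le F_{\delta_h,\mu_h}\big((y_{ho})_o\big)\le y_h.$$

Now take the supremum over $N$. ∎

**Proof of Lemma 2.** By Theorem 1, there is an initial $2^{-\ell}$-valid plan $T_\ell$ of infinite depth for each $\ell$. Labels range over a compact metric space, and there are countably many nodes. So some subsequence converges at every node to a plan $T$. The valuation at each node is eventually constant along this subsequence, and hence $T$ is initial.

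Fix a node $h$, a claim $(s,j)\in\mu_h$ of $T$, and a finite $N$. Far enough along the subsequence, $T_\ell[h,N]$ has the same valuations as $T[h,N]$. For fixed valuations, the risk in a window is a polynomial in the action probabilities. Therefore

$$\rho^{T[h,N]}(s,j)=\lim_\ell\rho^{T_\ell[h,N]}(s,j)\le r_j.$$

Taking the supremum over $N$ shows that $T$ is $0$-valid. By Theorem 1, $\Phi$ is feasible. ∎

## B The Algorithm Safe-VI

### B.1 Preliminaries

**Lemma 3 (Rounding).** *Let $W$ be a $\gamma_{i+1}$-valid plan of depth $N_i$. There is an $i$-plan $W'$ with the same valuations such that:*

*(a) $\rho^{W'}\le\rho^W\oplus\gamma_{i+1}$;*

*(b) if $\rho^W(q)<\eta_i$, then $\rho^{W'}(q)=0$.*

**Proof.** At each node $h$, choose a most likely action. Round the probabilities of the other actions down to multiples of $1/D_i$, and give the remainder to the chosen action. Call the resulting distribution $\delta'_h$ and the resulting plan $W'$.

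The total variation distance between $\delta_h$ and $\delta'_h$ is at most $|A|/D_i$. A token makes at most $N_i$ moves, and the two plans have the same valuations. Coupling their tokens gives, for all $h$ and $q$,

$$\rho_h^{W'}(q)\le\rho_h^W(q)+N_i|A|/D_i=\rho_h^W(q)+\gamma_{i+1}.$$

Moreover, $\delta'_h(a)>0$ implies $\delta_h(a)\ge1/D_i$. For the chosen action this holds because its probability is at least $1/|A|$. Every move of positive probability in $W'$ thus has probability at least $p_{\min}/D_i$ in $W$. If $\rho^{W'}_h(q)>0$, some losing trajectory has positive probability in $W'$. It has probability at least $\eta_i$ in $W$, so $\rho^W_h(q)\ge\eta_i$.

This proves (b). It also gives $\rho^{W'}_h\le\rho^W_h\oplus\gamma_{i+1}$ at every node, which proves (a). Since $2\gamma_{i+1}=\gamma_i$, the plan $W'$ is $\gamma_i$-valid. ∎

**Lemma 4.** *For every $i$, we have $E_{i+1}\subseteq E_i$. If $\Phi$ is feasible, there is an initial $i$-plan for every $i$.*

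**Proof.** Let $T$ be an $(i+1)$-plan with $\rho^T\le g\oplus\gamma_{i+1}$. Applying Lemma 3 to $T[\langle\rangle,N_i]$ gives an $i$-plan with root risk at most $g\oplus\gamma_i$. So $g\in E_i$.

If $\Phi$ is feasible, take an initial $0$-valid plan $T$ of infinite depth, and apply Lemma 3 to $T[\langle\rangle,N_i]$. ∎

### B.2 Proof of Soundness

By Lemma 4, the answer "infeasible" is correct. Suppose now that the algorithm stops in step 3 at stage $i$, so that $E_i=E_{i+1}$.

Form a finite *library* of $(i+1)$-plans. It contains an initial plan $T_{\mathrm{init}}$, which exists by step 2. For each $g\in E_{i+1}$, it also contains a plan $T_g$ with $\rho^{T_g}\le g\oplus\gamma_{i+1}$.

**Step 1: where to cut.** Fix $T$ in the library, and let $K=\lceil2n/\eta_i\rceil$. The depth intervals $[\ell N_i,(\ell+1)N_i)$, for $1\le\ell\le K$, are disjoint and lie below $N_{i+1}$.

For each position $q$ and each interval, consider the probability that the token started at $(\langle\rangle,q)$ is lost in that interval. A token is lost at most once, so these probabilities sum to at most $n$. For some interval, the sum over $q$ is therefore at most $n/K\le\eta_i/2$. Let $t_T\ge1$ be its left endpoint. For every $q$,

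$$\Pr\big[\text{the token from }(\langle\rangle,q)\text{ is lost at a depth in }[t_T,t_T+N_i)\big]\le\eta_i/2.\tag{3}$$

**Step 2: where to continue.** Let $|h|=t_T$. Call the pair $(h,q)$ *exposed* if $\rho^{T[h,N_i]}(q)\ge\eta_i$.

Apply Lemma 3 to $T[h,N_i]$. Round each coordinate of the resulting root risk up to a multiple of $\theta$, so that zeros stay zero. This gives a vector $g\in E_i=E_{i+1}$. Put $\mathrm{next}(T,h)=T_g$.

If $(h,q)$ is not exposed, then $g(q)=0$ by Lemma 3(b). In every case, $g(q)\le\rho_h^T(q)+\gamma_{i+1}+\theta$ by Lemma 3(a). Since $2\gamma_{i+1}\le\theta$, we obtain

$$\rho^{\mathrm{next}(T,h)}(q)\le\begin{cases}\rho^T_h(q)+2\theta&\text{if }(h,q)\text{ is exposed},\\0&\text{otherwise}.\end{cases}\tag{4}$$

**Step 3: the controller.** The memory states are the pairs $(T,u)$, with $T$ in the library and $|u|<t_T$. The initial one is $(T_{\mathrm{init}},\langle\rangle)$. In $(T,u)$, the controller plays the distribution that $T$ assigns to $u$. On observation $o$, it moves to $(T,uo)$ if $|uo|<t_T$, and to $(\mathrm{next}(T,uo),\langle\rangle)$ otherwise. All these objects are computable in rational arithmetic.

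Define a plan $T^\infty$ of infinite depth as follows. If the memory state after reading $h$ is $(T,u)$, then $h$ receives the label of $u$ in $T$. This plan is initial, and its policy is the controller. By Theorem 1, it remains to show that $T^\infty$ is $\varepsilon$-valid.

**Step 4: bounding the risk.** For $|u|\le t_T$, let $e^T_u(q)$ be the probability that the token of $T$ started at $(u,q)$ arrives at depth $t_T$ in an exposed pair. For $|u|=t_T$, this is the indicator that $(u,q)$ is exposed.

From an exposed pair, the token is lost in the interval $[t_T,t_T+N_i)$ with probability at least $\eta_i$. By the Markov property and (3),

$$\eta_i\,e^T_u(q)\le\rho^T_u(q),\qquad e^T_{\langle\rangle}(q)\le\tfrac12.\tag{5}$$

Define

$$Y^T_u=\rho^T_u+4\theta\,e^T_u.$$

By (5), $e^T_u$ vanishes wherever $\rho^T_u$ does, and

$$Y^T_u\le\rho^T_u\oplus4\theta,\qquad Y^T_{\langle\rangle}\le\rho^T\oplus2\theta.\tag{6}$$

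Let $|u|<t_T$. The vector $e^T_u$ is zero at won and lost positions. At an open position, it is the average of its values after one move. With (1), this gives

$$Y^T_u=F_{\delta_u,\mu_u}\big((Y^T_{uo})_o\big),\tag{7}$$

where $(\delta_u,\mu_u)$ is the label in $T$.

Now let $|h|=t_T$ and $T'=\mathrm{next}(T,h)$. We claim that

$$Y^{T'}_{\langle\rangle}\le Y^T_h.\tag{8}$$

If $(h,q)$ is not exposed, then $Y^{T'}_{\langle\rangle}(q)=0$ by (4) and (6). If it is exposed, the same two inequalities give

$$Y^{T'}_{\langle\rangle}(q)\le\rho^T_h(q)+2\theta+2\theta=Y^T_h(q).$$

This proves (8).

For a node $h$ of $T^\infty$ with memory state $(T,u)$, put $y_h=Y^T_u$. By (7), (8) and the monotonicity of $F$, these vectors satisfy the hypothesis of Lemma 1. For every claim $(s,j)$ at $h$, we conclude that

$$\rho^{T^\infty}_h(s,j)\le\rho^T_u(s,j)\oplus4\theta\le r_j\oplus(\gamma_{i+1}+4\theta)\le r_j\oplus\varepsilon.$$

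So $T^\infty$ is $\varepsilon$-valid, which proves Theorem 2. ∎

### B.3 Proof of Completeness

**Proof of Theorem 3.** By Lemma 4, every stage at which the algorithm does not stop has $E_{i+1}\subsetneq E_i$. It therefore stops at a stage $i\le|G|=(m+1)^n$, and $(m+1)^n\le2^{\mathrm{poly}(z)}$.

From (2) we have $N_i\ge2^i$, and hence $D_i\le2m|A|N_i^2$. It follows that $N_{i+1}+z\le2^{\mathrm{poly}(N_i+z)}$. Each stage thus adds a bounded number of levels to a tower bounding $N_i+z$. The number of $(i+1)$-plans, the work at stage $i$ and the size of the controller are all elementary in $N_{i+1}+z$. This gives the stated bound.

To solve the gap problem, answer yes exactly when a controller is returned. This is correct by Theorem 2. ∎

**Proof of Theorem 4.** Every call to Safe-VI halts by Theorem 3. Since $(\Phi^{+\varepsilon})^{-\varepsilon}=\Phi$, both kinds of answer are correct by Theorem 2.

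Under wSA, $\Phi^{+\varepsilon}$ is feasible for all small $\varepsilon$. The call in step 1 then cannot answer "infeasible", so it returns a controller.

If $\Phi$ is infeasible, then $\Phi^{-\varepsilon}$ is infeasible for all small $\varepsilon$, by Lemma 2. The call in step 2 then cannot return a controller, so it answers "infeasible". ∎

## C The Lower Bound

We make the controller spell a word for a probabilistic automaton. A controller could satisfy a safety condition by never finishing the word. We use nested constraints to force it to finish, while still allowing words of tower length.

### C.1 An Automaton with a Gap

An instance $I$ of Post's correspondence problem (PCP) is a finite set $\Gamma$ of tiles, each carrying a top word and a bottom word over $\{1,2\}$. A solution is a nonempty sequence of tiles whose top and bottom concatenations agree. The following gap construction is classical [16, 17, 18]. We include a proof because we need the length bound.

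**Lemma 5.** *From $I$, one can compute in polynomial time a probabilistic automaton $\mathcal A$, over an alphabet $\Sigma$ and with an absorbing state $\mathrm{win}$, such that:*

*(a) if $I$ has no solution, every finite word leads to $\mathrm{win}$ with probability at most $1/2$;*

*(b) if $I$ has a solution with $\ell$ tiles, some word of length at most $2^{2^{\mathrm{poly}(|I|+\ell)}}$ leads to $\mathrm{win}$ with probability at least $3/4$.*

**Proof.** For $w\in\Gamma^*$, let $x$ and $y$ be its top and bottom concatenations, read as integers in base 3. A nonempty $w$ is a solution exactly when $x=y$. The row vector $v(w)=(1,x,y,x^2,xy,y^2)$ satisfies $v(wa)=v(w)M_a$, for nonnegative integer matrices $M_a$. Let $C\ge1$ be the largest row sum among these matrices. Put $\Sigma=\Gamma\cup\{\diamond,\sharp\}$.

*Trials.* A trial uses the indices $1,\dots,6$, a dead state, and a start state that behaves like index 1 on tiles. On tile $a$, it moves from index $j$ to index $j'$ with probability $M_a(j,j')/C$, and to the dead state otherwise. The dead state is unchanged by tiles.

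The letter $\diamond$ produces a sign and starts a new trial. The sign is $+$ with probability $1/2+c/4$, and $-$ otherwise. Here $c=1,0,0,-1,2,-1$ at the six indices respectively, and $c=0$ at the start and dead states. After a nonempty $w$, the probability of $+$ is therefore

$$\frac12+\frac{1-(x-y)^2}{4C^{|w|}}.$$

After the empty word it is $1/2$. So it exceeds $1/2$ exactly on solutions.

*Rounds.* The letter $\sharp$ ends a round. The automaton remembers whether the signs of the current round are absent, all $+$, all $-$, or mixed. On $\sharp$, it moves to $\mathrm{win}$ in the second case, and to another absorbing state $\mathrm{lose}$ in the third. In the other two cases it returns to its initial state. For a fixed word, the signs of different trials are independent.

(a) If there is no solution, then in every round "all $+$" is at most as likely as "all $-$". So $\mathrm{win}$ is at most as likely as $\mathrm{lose}$.

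(b) Let $w$ be a solution of length $\ell$. Put $\alpha=1/2+1/(4C^\ell)$ and $b=6C^\ell$, and consider the word $((w\diamond)^b\sharp)^{3\cdot2^b}$. In each round, the ratio of the probabilities of $\mathrm{win}$ and $\mathrm{lose}$ is

$$\Big(\frac{\alpha}{1-\alpha}\Big)^b\ge(1+C^{-\ell})^b\ge7.$$

Each round reaches one of these two states with probability at least $2^{-b}$. So one of them is reached with probability at least $1-\exp(-3)>7/8$. Hence $\mathrm{win}$ has probability at least $(7/8)^2>3/4$. The length bound follows from $C\le2^{\mathrm{poly}(|I|)}$. ∎

### C.2 The Clocks

Fix $\mathcal A$ and an integer $d\ge1$. We build a blind POMDP with action set $\Sigma\times\{0,\dots,d\}$. The second component of an action is its *level*. A policy for a blind POMDP is a sequence of distributions, so we may regard its actions as drawn independently at times $0,1,2,\dots$

The POMDP contains $d+1$ *tests*. Test $i$ starts in the state $\mathrm{off}_i$, and *ends* at its first visit to $\mathrm{pass}_i$ or $\mathrm{fail}_i$. These three states are labeled $\mathit{go}$, $\mathit{ok}$ and $\mathit{err}$, respectively. The other states of the tests have no labels.

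**Test 0.** The state $\mathrm{off}_0$ is a copy of the initial state of $\mathcal A$ that is never revisited. The test runs $\mathcal A$ on the letters of the actions of level below $d$. On the first action of level $d$, it moves to $\mathrm{pass}_0$ if $\mathcal A$ is in $\mathrm{win}$, and to $\mathrm{fail}_0$ otherwise. Both states are absorbing.

**Test $i$, for $1\le i\le d$.** This test has one further state, $\mathrm{on}_i$, and the following transitions.

| Level of the action | From $\mathrm{off}_i$ | From $\mathrm{on}_i$ |
|---|---|---|
| at least $i$ | to $\mathrm{pass}_i$ with probability $1/2$ | to $\mathrm{pass}_i$ with probability $1/2$ |
| $i-1$ | to $\mathrm{on}_i$ with probability $1/8$ | to $\mathrm{fail}_i$ with probability $1/2$ |
| below $i-1$ | stays | stays with probability $1/8$ |

All remaining probability goes to $\mathrm{off}_i$. The states $\mathrm{pass}_i$ and $\mathrm{fail}_i$ move to $\mathrm{off}_i$.

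The *starting times* are time 1 for test 0, and all times $\tau\ge1$ for the other tests. Call a policy *$\beta$-good* if every test, from each of its starting times, ends in failure with probability at most $\beta$.

**Lemma 6.** *If some word of length less than $\mathrm{tow}(d)$ leads $\mathcal A$ to $\mathrm{win}$ with probability at least $3/4$, then there is a $1/4$-good policy.*

**Proof.** Put $R_0=1$ and $R_i=R_{i-1}2^{R_{i-1}}$, so that $R_d\ge\mathrm{tow}(d)$. At time $\tau\ge1$, play the largest level $i\le d$ such that $R_i$ divides $\tau$. As letters, play the given word from time 1, followed by arbitrary letters. Level $d$ first occurs at time $R_d$, and $\mathrm{win}$ is absorbing. So test 0 fails with probability at most $1/4$.

Consider test $i\ge1$ from any starting time, and put $R=R_{i-1}$. Divide time into phases, each ending with the next action of level at least $i$. If the test has not ended, it begins a phase in $\mathrm{off}_i$. It survives each phase with probability at most $1/2$, so it enters at most 2 phases in expectation.

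A phase contains at most $2^R$ actions of level $i-1$, spaced $R$ steps apart. The test can fail only at one of these actions. To do so, it must enter $\mathrm{on}_i$ at the preceding one, stay there for $R-1$ steps, and then move to $\mathrm{fail}_i$. It thus fails in a phase that it enters with probability at most $2^R\cdot8^{-R}/2\le1/8$. The total is at most $1/4$. ∎

**Lemma 7.** *If every finite word leads $\mathcal A$ to $\mathrm{win}$ with probability at most $1/2$, then there is no $3/8$-good policy.*

**Proof.** Suppose that a policy is $3/8$-good. We show by induction on $i\le d$ that there is an integer $B_i$ with the following property: every interval of $B_i$ consecutive positive times contains an action of level at least $i$ with probability at least $1/2$.

Take $B_0=1$. Let $i\ge1$ and $B=B_{i-1}$, and suppose that test $i$ is in $\mathrm{off}_i$ or $\mathrm{on}_i$ at time $\tau$. With probability at least $1/4$, independently of the past, the interval $[\tau,\tau+2B)$ contains at least two actions of level at least $i-1$. Condition on such a sequence of actions, and let $\tau_1<\tau_2$ be the times of the first two. There are two cases at time $\tau_1$.

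- The level is at least $i$, or the test is in $\mathrm{on}_i$. Then the test ends with probability $1/2$.
- The level is $i-1$ and the test is in $\mathrm{off}_i$. Then the test is in $\mathrm{on}_i$ at time $\tau_2$ with probability $8^{-(\tau_2-\tau_1)}$. In that event, it ends with probability $1/2$.

So, from any time and any state in which it has not ended, the test ends within $2B$ steps with probability at least $8^{-2B-1}$. Hence there is $B_i$ such that, from every starting time, it ends within $B_i$ steps with probability at least $7/8$. It fails with probability at most $3/8$, so it passes within $B_i$ steps with probability at least $1/2$. Passing requires an action of level at least $i$. This completes the induction.

By the case $i=d$ and independence, level $d$ is almost surely played at a positive time. So test 0 ends almost surely. Conditionally on the actions, it passes with probability at most $1/2$. It therefore fails with probability at least $1/2>3/8$, a contradiction. ∎

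### C.3 Proof of Hardness

**Proof of Theorem 5.** Membership in TOWER is Theorem 3.

For hardness, note that $\Psi$ holds in $\mathrm{off}_i$ at time $\tau$ exactly when test $i$, started at that time, fails with probability at most $1/4$. For $\varepsilon\le1/8$, the formula $\Psi^{-\varepsilon}$ bounds this probability by $3/8$. In each case we complete the POMDP so that:

$(*)$ every $1/4$-good policy satisfies the formula, and every policy that satisfies the formula relaxed by $\varepsilon$ is $3/8$-good.

*Case (a).* Add states $s_0$ and $\mathrm{hub}$, both labeled $\mathit{ok}$, so that $\Psi$ holds in them. Under every action, $s_0$ moves uniformly to $\mathrm{hub},\mathrm{off}_0,\dots,\mathrm{off}_d$, and $\mathrm{hub}$ moves uniformly to $\mathrm{hub},\mathrm{off}_1,\dots,\mathrm{off}_d$. The first state labeled $\mathit{go}$ is $\mathrm{off}_i$ at time $\tau$ with positive probability exactly when $\tau$ is a starting time of test $i$. Thus $\Phi_a$ says that the policy is $1/4$-good, and $\Phi_a^{-1/8}$ says that it is $3/8$-good.

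*Case (b).* Add an unlabeled state $s_0$ that moves uniformly to $\mathrm{off}_0,\dots,\mathrm{off}_d$, and put $\varepsilon=1/(8(d+1))$. Under a $1/4$-good policy, $\mathbf G(\neg\mathit{go}\vee\Psi)$ holds almost surely.

Conversely, every state of a test $i\ge1$ moves to $\mathrm{off}_i$ with probability at least $1/2$, under every action. So for every test $i\ge0$ and each of its starting times, the chain is in $\mathrm{off}_i$ at that time with probability at least $1/(2(d+1))=4\varepsilon$. The outer operator of $\Phi_b^{-\varepsilon}$ allows a violation probability of only $2\varepsilon$. Hence $\Psi^{-\varepsilon}$ must hold at all these points, and the policy is $3/8$-good.

*The reduction.* Take a language decided by a deterministic Turing machine in time $\mathrm{tow}(f(|x|))$, with $f$ elementary. The standard reduction to PCP [21] computes from $x$, in polynomial time, an instance $I_x$ that has a solution exactly when $x$ is accepted. In that case, the solution spelling out the computation has a number of tiles polynomial in $|x|$ and the running time.

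The word of Lemma 5(b) is then shorter than $\mathrm{tow}(d)$ for $d=f(|x|)+|x|+c$, where the constant $c$ depends only on the machine. The POMDP for $I_x$ and $d$ is computable in elementary time.

If $x$ is accepted, the formula is feasible by Lemma 6 and $(*)$. If $x$ is rejected, the relaxed formula is infeasible by Lemmas 5(a) and 7 and $(*)$. ∎

**Proof of Corollary 1.** Let $\Phi=\Phi_a^{-1/8}$. On the POMDPs of case (a), $\Phi$ satisfies wSA if $x$ is accepted, and is infeasible otherwise. Suppose that elementary memory always sufficed under wSA. We show that these two situations could then be distinguished in elementary time.

Enumerate all memory structures within the bound, with a valuation for each memory state. For each of them, ask for a distribution and a nonnegative vector $y$ at every memory state such that:

- the inequalities of Lemma 1 hold;
- $y(s,j)\le r_j$ for every claim $(s,j)$ of that memory state;
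- the initial valuation $\mu$ satisfies $\mu,s_0\vdash\Phi$.

This is an existential sentence over the reals of elementary size, so it can be decided in elementary time [22].

A solution gives a policy satisfying $\Phi$, by Lemma 1 and Theorem 1. Conversely, suppose a finite-memory policy within the bound satisfies $\Phi$. The valuations and risks constructed in the proof of Theorem 1 depend only on its memory state, so they give a solution.

Every language in TOWER would therefore be elementary, contradicting the time hierarchy theorem. ∎
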